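\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ER}{E_{\mathrm{R}}}
\newcommand{\EM}{E_{\mathrm{M}}}
\newcommand{\pl}{\underline{p}}
\newcommand{\pu}{\overline{p}}
\newcommand{\tr}{^{\mathrm{T}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The Exact Failure Ratio in Multi-Hop Networked Control]{The Exact Worst-Case Failure Ratio in Multi-Hop Networked Control with Random and Malicious Links}
\author{Claude}
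\date{Autonomous unpublished manuscript}

\begin{abstract}
Control of a linear plant is studied over a multi-hop network whose links corrupt or drop packets, at random or under attack. Random links fail conditionally independently, with probabilities in given intervals. Attackers obey tail-probability bounds on their failure ratios. They may coordinate and use the whole past, but not the random outcomes of the current time step. We show that the worst-case long-run ratio of failed packet exchanges is the value of a finite linear program. This replaces the upper bounds of Cetinkaya, Ishii, and Hayakawa by the exact value, which in their path model can be computed in polynomial time from the list of paths. We then give a Lyapunov condition that is sufficient for almost sure exponential stability at a rate common to all these failure processes. It is also necessary if the open-loop and closed-loop matrices are invertible and have no common nontrivial invariant subspace.
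\end{abstract}

\maketitle

\section{Introduction}

When a feedback loop is closed over a multi-hop network, each measurement and each control input has to cross several links. Noise and congestion cause random losses on these links \cite{gupta}. Jammers and compromised routers cause further losses, which follow no known probability law and are usually constrained only in their average rate \cite{depersis,cih17}. To decide stability, one must turn such information about single links into information about the loop.

Cetinkaya, Ishii, and Hayakawa \cite{cih} developed a calculus for this purpose. They describe a failure process by a number $\rho$ that bounds its long-run failure ratio in a tail-probability sense. Their general path theorem \cite[Theorem~4.8]{cih} bounds the ratio of a path with data-corrupting and packet-dropping links by the sum of the ratios of its links. Ratios of parallel paths are combined by a minimum, and those of the two directions of the loop by another sum. Sharper rules apply when one of two processes is an independent hidden Markov process. The resulting number enters a sufficient stability condition based on a quadratic Lyapunov function \cite[Theorem~2.3]{cih}. The same authors reduced the conservatism of this last step by lifting and linear programming \cite{cih19}. That test is also a sufficient one, and it sees the network only through bounds on long-run ratios.

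The central problem posed in \cite{cih} is to find $\rho$ for the whole network without conservatism while allowing coordinated attacks. We solve this problem for the link classes of \cite{cih}, with random links that are independent of each other and of the attacks. We also cover attacks that adapt to the past (Assumption~\ref{A}). Theorem~\ref{T-ratio} shows that the exact worst-case ratio $\rho^*$ is the value of a finite linear program, for every forwarding scheme that is the same at all time steps and uses each link at most once per step. The program has exponentially many variables. In the path model of \cite{cih}, we solve it by an explicit recursion for one path (Theorem~\ref{T-path}) and in polynomial time for a given list of paths (Theorem~\ref{T-parallel}). In particular, the sum in \cite[Theorem~4.8]{cih} is not tight when the link ratios are positive and a packet-dropping link precedes another link. For parallel paths, the bound obtained path by path from \cite{cih} can exceed $\rho^*$ by an arbitrarily large factor.

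Even the exact ratio does not determine stability, because attacks can be timed and random losses cannot. We therefore insert the dual variables of the linear program into a Lyapunov inequality (Theorem~\ref{T-stab}). The resulting condition is sufficient for every linear plant, and it contains that of \cite{cih} with $\rho=\rho^*$. If the open-loop and closed-loop matrices are invertible and have no common nontrivial invariant subspace, it gives the exact worst-case growth rate under Assumption~\ref{A}. It can certify stability where no test based only on ratio bounds can.

Several of our tools are classical. Linear programs for extremal probabilities with given marginals go back to Hailperin \cite{hailperin}. They were applied to network reliability in \cite{zemel,weiss}; see \cite{padmanabhan} for recent results, including sums of partly independent variables. Nested couplings and the use of a separation oracle come from this literature. Those problems are static. Here the allowance of an attacker depends on the traffic that reaches it, and each link runs on its own packet counter. Time sharing, multipliers, and occupation measures are standard for constrained Markov decision processes \cite{altman}, as are fluid limits for queueing networks \cite{dai}. Homogeneous Lyapunov functions for almost sure stability under a known Markov switching law are studied in \cite{dellarossa}. Our converse theorem adapts Furstenberg's argument that random matrix products do not concentrate on subspaces \cite{furstenberg}.

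Section~\ref{S-model} describes the control system and the links. Section~\ref{S-ratio} determines the failure ratio of a general network, and Section~\ref{S-paths} evaluates it in the path model. Stability is treated in Section~\ref{S-stab}. Section~\ref{S-ex} contains examples and Section~\ref{S-con} concludes. Two technical lemmas are proved in the appendices.

We write $\mathbb{N}_0$ for the nonnegative integers, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\Sph$ for the unit sphere of $\RR^n$. Further, $[a]^+=\max\{a,0\}$, and vector inequalities are entrywise.

\section{Control over Networks with Random and Malicious Links}\label{S-model}

Consider a linear plant with matrices $A,B$ and a feedback gain $K$. Let $l(t)=0$ if the packet exchange at time $t\in\mathbb{N}_0$ succeeds, and $l(t)=1$ otherwise. The input is $Kx(t)$ in the first case and zero in the second. Thus the state $x(t)\in\RR^n$ obeys
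\begin{equation}\label{plant}
x(t+1)=A_{l(t)}x(t),\qquad A_0\triangleq A+BK,\quad A_1\triangleq A.
\end{equation}
Put $\Phi(k)\triangleq A_{l(k-1)}\cdots A_{l(0)}$. We use three classes of binary processes from \cite{cih}.

\begin{definition}
A binary process $l$ belongs to $\Lambda_\rho$ if
\[
\sum_{k=1}^\infty\PP\Big[\sum_{t<k}l(t)>\rho k\Big]<\infty .
\]
It belongs to $\Pi_{\kappa,\rho}$ if $\sum_{t<k}l(t)\le\kappa+\rho k$ for all $k$, almost surely. It belongs to $\Gamma_{p_0,p_1}$ if $l(t)=h(\theta(t))$ for a finite, possibly time-inhomogeneous Markov chain $\theta$ that, from every state and at every time, moves into $h^{-1}(i)$ with probability at most $p_i$, $i=0,1$.
\end{definition}

Let $E$ be a finite set of links. For $e\in E$, the variable $l_e(i)\in\{0,1\}$ indicates a failure on the $(i+1)$th packet offered to $e$. As in \cite[Section~4]{cih}, the index counts packets and not time steps.

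\begin{definition}
A \emph{forwarding scheme} is a finite binary decision tree. Each internal vertex is labeled by a link, and its two branches by the outcomes $0$ and $1$. No link occurs twice between the root and a leaf. Each leaf $o$ has a label $f(o)\in\{0,1\}$. We let $u_e(o)$ indicate that $e$ is used on the way to $o$, and $f_e(o)$ that it is used with outcome $1$.
\end{definition}

At time $t$ the tree is traversed with the outcomes $l_e(N_e(t))$, where $N_e(t)$ counts the earlier uses of $e$. If $o(t)$ is the leaf reached, then
\[
l(t)=f(o(t)),\qquad N_e(t+1)=N_e(t)+u_e(o(t)),\qquad N_e(0)=0 .
\]

\begin{example}[Path model]\label{pathmodel}
In \cite{cih}, the state is sent over all paths of a network $G$. Each link is either \emph{corrupting} or \emph{dropping}. The links of a path are used in order until a dropping link fails, so corrupted packets travel on. A path succeeds if none of its links fails, and $G$ succeeds if some path does. Only then is the input sent, over a second network $\tilde G$ of the same kind. A physical link has a separate indicator for each path through it, so we count it as several links. This defines a forwarding scheme.
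\end{example}

We partition $E$ into random links $\ER$ and malicious links $\EM$. A random link has an interval $I_e=[\pl_e,\pu_e]\subseteq[0,1]$. A malicious link has a ratio $\rho_e\in(0,1)$, and we set $I_e=[0,1]$. Ideal links and unconstrained links can be listed as random, with $I_e=\{0\}$ and $I_e=[0,1]$. Let $Q\triangleq\prod_eI_e$, and let $Z$ be the set of vertices of this box. If the links fail independently with probabilities $z_e$, then the leaf $o$ has probability
\[
P_z(o)\triangleq\prod_{e\in E}z_e^{f_e(o)}(1-z_e)^{u_e(o)-f_e(o)},\qquad 0^0=1 .
\]

\begin{assumption}\label{A}
The link processes are \emph{admissible}, in the following sense.

(a) For each $e\in\EM$ and each $r\in(\rho_e,1]$, we have $l_e\in\Lambda_r$.

(b) There are a filtration $\{\mathcal F_t\}$ and $\mathcal F_t$-measurable vectors $z(t)\in[0,1]^E$ such that $o(t)$ is $\mathcal F_{t+1}$-measurable, $\PP[o(t)=o\mid\mathcal F_t]=P_{z(t)}(o)$ for all leaves $o$, and $z_e(t)\in I_e$ whenever $N_e(t)\ge1$.
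\end{assumption}

Part (a) holds for processes in $\Lambda_{\rho_e}$ and in $\Pi_{\kappa,\rho_e}$. Part (b) exempts the first use of a link because the class $\Gamma$ leaves the initial distribution free. The next result shows that (b) covers the independent hidden Markov links of \cite{cih}.

\begin{proposition}\label{P-hmm}
Let $l_e\in\Gamma_{1-\pl_e,\pu_e}$ for $e\in\ER$. Suppose that the underlying chains $\theta_e$ are mutually independent and jointly independent of $(l_e)_{e\in\EM}$. Then Assumption~\ref{A}(b) holds.
\end{proposition}

\begin{proof}
Let $\mathcal F_t$ be generated by the entire malicious sequences, the leaves before time $t$, and the strings $(\theta_e(i))_{i<N_e(t)}$, $e\in\ER$. Fix the values of the leaves before time $t$. They determine the counters $\nu_e=N_e(t)$. The event that these leaves occur prescribes only the symbols $l_e(i)$, $i<\nu_e$. It therefore lies in the $\sigma$-algebra $\mathcal H$ generated by the malicious sequences and the $\theta_e(i)$, $i<\nu_e$, and on this event $\mathcal H$ and $\mathcal F_t$ coincide. Given $\mathcal H$, the symbols $l_e(\nu_e)$ of the malicious links are known. Those of the random links are independent, with failure probability in $I_e$ if $\nu_e\ge1$.
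\end{proof}

\begin{remark}
The malicious links may depend on each other in any way. Since $\mathcal F_t$ may contain the attackers' decisions for time $t$, these decisions may also use $x(t)$ and all earlier losses. They may not use the random outcomes of time $t$. A link in $\Gamma_{p_0,p_1}$, $0<p_1<1$, for which no independence can be assumed is listed as malicious with $\rho_e=p_1$, by \cite[Proposition~2.5]{cih}. If $\ER=\emptyset$, then (b) is no restriction.
\end{remark}

Our results are expressed through the functions
\begin{align*}
F(z)&\triangleq\sum_oP_z(o)f(o),\qquad U_e(z)\triangleq\sum_oP_z(o)u_e(o),\\
D_e(z)&\triangleq\sum_oP_z(o)\big(f_e(o)-\rho_eu_e(o)\big)=U_e(z)(z_e-\rho_e),\qquad e\in\EM .
\end{align*}
These are the probability of a failed exchange, the load of link $e$, and the expected excess of its failures over its allowance. Write $D=(D_e)_{e\in\EM}$. Since $P_z$ is affine in each coordinate, every $P_z$ with $z\in Q$ is a mixture of the distributions $P_{z'}$, $z'\in Z$.

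Let $z^\circ_e=\rho_e/2$ for $e\in\EM$, and let $z^\circ_e$ be the midpoint of $I_e$ for $e\in\ER$. Then $z^\circ$ lies in the relative interior $Q^\circ$ of $Q$. A leaf with positive probability at some point of $Q$ has positive probability throughout $Q^\circ$. Hence each link is either \emph{idle}, meaning that $U_e=0$ on $Q$, or has $U_e>0$ on $Q^\circ$. In particular, $D_e(z^\circ)<0$ for every malicious link that is not idle.

All our probabilistic upper bounds follow from one lemma, which is proved in Appendix~\ref{App-key}.

\begin{lemma}\label{L-key}
Suppose Assumption~\ref{A} holds. Let $g_t(o)$ be $\mathcal F_t$-measurable random variables, bounded by a common constant. Suppose that $\gamma\in\RR$ and $y\in[0,\infty)^{\EM}$ satisfy
\[
\sum_oP_z(o)g_t(o)\le\gamma+y\tr D(z),\qquad z\in Z,\quad t\in\mathbb{N}_0 .
\]
Then $\sum_{k\ge1}\PP\big[\sum_{t<k}g_t(o(t))>(\gamma+\epsilon)k\big]<\infty$ for every $\epsilon>0$.
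\end{lemma}

\section{Worst-Case Packet Failures in Multi-Hop Networks}\label{S-ratio}

In this section we determine the failure ratio of an arbitrary forwarding scheme and draw two consequences.

\subsection{The Exact Failure Ratio}

With $\mu$ ranging over the probability distributions on $Z$, define
\begin{equation}\label{primal}
\rho^*\triangleq\max\big\{\EE_\mu[F(z)]\colon\ \EE_\mu[D(z)]\le0\big\}.
\end{equation}
The mixture that represents $P_{z^\circ}$ is feasible. Linear programming duality gives
\begin{equation}\label{dual}
\rho^*=\min_{y\ge0}\,\max_{z\in Z}\big(F(z)-y\tr D(z)\big).
\end{equation}

\begin{theorem}\label{T-ratio}
For every forwarding scheme, the following statements hold.

(i) Under Assumption~\ref{A}, we have $l\in\Lambda_\rho$ for all $\rho\in(\rho^*,1]$.

(ii) For each $\rho\in[0,\rho^*)$, there are $\kappa\ge0$, deterministic sequences $l_e\in\Lambda_{\rho_e}\cap\Pi_{\kappa,\rho_e}$, $e\in\EM$, and mutually independent Markov chains $l_e\in\Gamma_{1-\pl_e,\pu_e}$, $e\in\ER$, such that
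\begin{equation}\label{exceed}
\limsup_{k\to\infty}\frac1k\sum_{t<k}l(t)>\rho\quad\text{almost surely}.
\end{equation}
These processes are admissible, and $l\notin\Lambda_\rho$.
\end{theorem}

Thus observing the past does not raise the worst-case ratio. The difficulty in (ii) is that the links must change their behavior together, although each knows only its own counter and the counters advance at random.

\begin{proof}
Part (i) is Lemma~\ref{L-key} with $g_t=f$, $\gamma=\rho^*$, and $y$ optimal in \eqref{dual}.

In the proof of (ii), idle links are almost surely never used. We give them the zero sequence if malicious, and independent Bernoulli sequences with parameter $z_e^\circ$ if random, and then ignore them.

\emph{Step 1: a finite schedule.} We find $z^1,\dots,z^J\in Q^\circ$ and positive $\tau_1,\dots,\tau_J$ with sum $1$ such that
\begin{equation}\label{schedule}
\sum_{j\le J}\tau_jF(z^j)>\rho,\qquad \sum_{i\le j}\tau_iD_e(z^i)<0\quad(1\le j\le J,\ e\in\EM).
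\end{equation}
Let $\mu$ be optimal in \eqref{primal}, and choose $\eta\in(0,1)$ with $(1-\eta)\rho^*>\rho$. Start with $z^1=z^\circ$ and $\tau_1=\eta$. Then run $M$ times through the support of $\mu$, each time giving $z$ the weight $(1-\eta)\mu(z)/M$. Since $|D_e|\le1$, each partial sum in \eqref{schedule} is at most $\eta D_e(z^\circ)+1/M$, which is negative for large $M$. The inequalities are strict, so we may move the $z^j$ slightly into $Q^\circ$.

Put $s_j=\sum_{i\le j}\tau_i$ and $\nu_{e,j}=\sum_{i\le j}\tau_iU_e(z^i)$. Both increase strictly in $j$. Let $\zeta_e$ be the step function equal to $z^j_e$ on $[\nu_{e,j-1},\nu_{e,j})$. With $T_0=0$ and $T_m=m!$ for $m\ge1$, define
\[
p_e(v)\triangleq\zeta_e(v/T_m)\qquad\text{for }T_{m-1}\nu_{e,J}\le v<T_m\nu_{e,J}.
\]
For the moment let all symbols $l_e(i)$, including the malicious ones, be independent with $\PP[l_e(i)=1]=p_e(i)$.

\emph{Step 2: synchronization.} As in Proposition~\ref{P-hmm}, the law of $o(t)$ given the earlier leaves is $P_{z(t)}$, where $z_e(t)=p_e(N_e(t))$. These vectors lie in a finite subset of $Q^\circ$, so $U_e(z(t))\ge\underline u$ for some $\underline u>0$. By the strong law for bounded martingale differences, almost surely
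\begin{equation}\label{slln}
N_e(k)=\sum_{t<k}U_e(z(t))+o(k),\qquad\sum_{t<k}l(t)=\sum_{t<k}F(z(t))+o(k).
\end{equation}
Fix such a sample path. The functions
\[
n_e^m(s)\triangleq\int_0^sU_e\big(z(\lfloor vT_m\rfloor)\big)\,dv,\qquad s\in[0,1],
\]
have slopes in $[\underline u,1]$. Along a subsequence they converge uniformly to continuous, strictly increasing functions $n_e$. By \eqref{slln}, $N_e(\lfloor sT_m\rfloor)/T_m\to n_e(s)$ along this subsequence.

We show by induction that $n_e(s_j)=\nu_{e,j}$ for all $e$. This is clear for $j=0$. Assume it for $j-1$, and let $s'$ be the largest $s\le s_j$ with $n_e(s)\le\nu_{e,j}$ for all $e$. For $s\in(s_{j-1},s')$, each $n_e(s)$ lies strictly between $\nu_{e,j-1}$ and $\nu_{e,j}$. Since $T_{m-1}/T_m\to0$, it follows that
\begin{equation}\label{sync}
z(\lfloor sT_m\rfloor)=z^j\quad\text{for all large $m$ in the subsequence.}
\end{equation}
Dominated convergence gives $n_e(s')=\nu_{e,j-1}+(s'-s_{j-1})U_e(z^j)$. If $s'<s_j$, this is less than $\nu_{e,j}$ for every $e$, contrary to the maximality of $s'$. Hence $s'=s_j$, which completes the induction. By \eqref{slln}, \eqref{sync}, and dominated convergence, $T_m^{-1}\sum_{t<T_m}l(t)$ tends to $\sum_j\tau_jF(z^j)$ along the subsequence. This gives \eqref{exceed}.

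\emph{Step 3: the attack ratios.} Fix $e\in\EM$. The function $C(\nu)=\int_0^\nu(\zeta_e-\rho_e)$ is piecewise linear, and its values at the points $\nu_{e,j}$ are the partial sums in \eqref{schedule}. Thus $C(\nu)\le-2\delta\nu$ on $[0,\nu_{e,J}]$ for some $\delta>0$. In particular, $z^1_e-\rho_e\le-2\delta$. Let $X(v)=\int_0^v(p_e-\rho_e)$. For large $m$ and $T_m\nu_{e,1}\le v\le T_m\nu_{e,J}$,
\[
X(v)=T_mC(v/T_m)+O(T_{m-1})\le-\delta v .
\]
Between consecutive intervals of this form, $X$ has slope $z_e^1-\rho_e$. So $X(v)\le-\delta v$ for all large $v$. As $p_e$ has $o(v)$ jumps in $[0,v]$, the strong law for bounded independent variables yields $\limsup_kk^{-1}\sum_{i<k}l_e(i)\le\rho_e-\delta$ almost surely.

Hence almost every realization of the malicious sequences, regarded as deterministic, lies in the classes $\Lambda_{\rho_e}\cap\Pi_{\kappa,\rho_e}$ for some $\kappa$. By Fubini's theorem, we can fix one for which \eqref{exceed} still holds almost surely. Each random link has independent symbols with parameters in $I_e$, so it is a Markov chain in $\Gamma_{1-\pl_e,\pu_e}$. Admissibility follows from Proposition~\ref{P-hmm}, and $l\notin\Lambda_\rho$ from the Borel--Cantelli lemma.
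\end{proof}

\subsection{Round Trips and Shared Links}

In \cite[Remark~4.9]{cih}, the ratios of the two directions are added. The exact rule is multiplicative.

\begin{proposition}\label{P-series}
Let $G$ and $\tilde G$ be forwarding schemes with disjoint link sets. Suppose that $\tilde G$ is run exactly when $G$ succeeds, and that the exchange succeeds when both do. Then $1-\rho^*=(1-\rho_G^*)(1-\rho_{\tilde G}^*)$.
\end{proposition}

\begin{proof}
We have $1-F=(1-F_G)(1-F_{\tilde G})$. The functions $D_e$ of $G$ are unchanged, and those of $\tilde G$ are multiplied by $1-F_G$. Let $\mu$ be feasible. Its marginal on $G$ is feasible, so $a\triangleq\EE_\mu[1-F_G]\ge1-\rho_G^*$. If $a>0$, the marginal on $\tilde G$ of the distribution $a^{-1}(1-F_G)\mu$ is feasible as well. Therefore $\EE_\mu[1-F]\ge a(1-\rho^*_{\tilde G})$, which also holds if $a=0$. The product of two optimal distributions is feasible and gives equality.
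\end{proof}

Theorem~\ref{T-ratio} also applies when several routes share one link indicator.

\begin{proposition}\label{P-flood}
Consider a directed acyclic graph of malicious dropping links with at least one path from the source to the destination. Suppose that each node that obtains the packet sends one copy on each outgoing link. Then $\rho^*=1-\max_{\mathcal P}\prod_{e\in\mathcal P}(1-\rho_e)$, where $\mathcal P$ ranges over these paths.
\end{proposition}

\begin{proof}
Under a feasible $\mu$, let $\pi_v$ be the probability that node $v$ is reached. For $e=(v,w)$ we have $\pi_w\ge\EE_\mu[U_e(1-z_e)]\ge(1-\rho_e)\pi_v$. This gives the upper bound on $\rho^*$.

Conversely, let $\sigma_v$ be the largest product of the factors $1-\rho_e$ along a path from the source to $v$, or $0$ if there is none. Draw $\xi$ uniformly from $(0,1)$, and set $z_{(v,w)}=1$ exactly when $\sigma_w<\xi\le\sigma_v$. The nodes reached are those with $\sigma_v\ge\xi$. Thus the failure probability is as stated, and $\EE[U_ez_e]=[\sigma_v-\sigma_w]^+\le\rho_e\sigma_v=\rho_e\EE[U_e]$.
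\end{proof}

If all links of this graph are random with known probabilities instead, then $1-\rho^*$ is the two-terminal reliability, which is \#P-hard to compute \cite{provan}. Efficient exact evaluation therefore calls for more structure, and the path model supplies it.

\section{Worst-Case Packet Failures on Paths of a Network}\label{S-paths}

We now solve \eqref{primal} for Example~\ref{pathmodel}, first for one path and then for several.

\subsection{Paths with Data Corruption and Packet Drops}

Number the links of a path $1,\dots,h$ in the order of transmission. Let $\vartheta$ be the product of $1-\pu_j$ over its random corrupting links. Starting from $(a_{h+1},b_{h+1})=(\vartheta,0)$, compute $(a_j,b_j)$ from $(a,b)=(a_{j+1},b_{j+1})$ as follows:
\begin{equation}\label{rec}
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\text{link }j&a_j&b_j\\\hline
\text{malicious, corrupting}&[a-\rho_j(a+b)]^+&b+\rho_j(a+b)\\
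\text{malicious, dropping}&(1-\rho_j)a&b+\rho_ja\\
\text{random, corrupting}&a&b\\
\text{random, dropping}&(1-\pu_j)a&(1-\pl_j)b
\end{array}
\end{equation}

\begin{theorem}\label{T-path}
The value \eqref{primal} of the path is $\rho^*=1-a_1$.
\end{theorem}

\begin{proof}
For $z\in Z$ and $j\le h+1$, let $U_j$ be the product of $1-z_i$ over the dropping links $i<j$. For $j\le h$ this is the load of link $j$. Let $\chi_j$ indicate that $z_i=1$ for some malicious $i<j$. Given a feasible $\mu$, put
\[
s_j=\EE_\mu[U_j(1-\chi_j)],\qquad\tilde s_j=\EE_\mu[U_j\chi_j].
\]
Then $(s_1,\tilde s_1)=(1,0)$ and $\EE_\mu[1-F]\ge\vartheta s_{h+1}$. For a malicious link, feasibility gives
\[
\delta_j\triangleq\EE_\mu[U_j(1-\chi_j)z_j]\le\rho_j(s_j+\tilde s_j).
\]
In the four cases of \eqref{rec} we have, respectively,
\begin{equation}\label{flows}
\begin{aligned}
s_{j+1}&=s_j-\delta_j,&\tilde s_{j+1}&=\tilde s_j+\delta_j;\\
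s_{j+1}&=s_j-\delta_j,&\tilde s_{j+1}&\le\tilde s_j;\\
s_{j+1}&=s_j,&\tilde s_{j+1}&=\tilde s_j;\\
s_{j+1}&\ge(1-\pu_j)s_j,\quad&\tilde s_{j+1}&\le(1-\pl_j)\tilde s_j .
\end{aligned}
\end{equation}
All $a_j,b_j$ are nonnegative, and $a_{j+1}=0$ implies $a_j=0$. So if $a_1>0$, the positive part in \eqref{rec} can be omitted, and substitution gives
\begin{equation}\label{chain}
a_{j+1}s_{j+1}-b_{j+1}\tilde s_{j+1}\ge a_js_j-b_j\tilde s_j,\qquad1\le j\le h .
\end{equation}
Hence $\vartheta s_{h+1}\ge a_1$. This proves $\rho^*\le1-a_1$, which is trivial if $a_1=0$.

For the converse, generate $z_1,\dots,z_h$ in order. Note that $s_j,\tilde s_j$ depend only on the law of the earlier coordinates. For a random corrupting link take $z_j=\pu_j$. For a random dropping link take $z_j=\pu_j$ if $\chi_j=0$, and $z_j=\pl_j$ otherwise. For a malicious link take $z_j=0$ if $\chi_j=1$ or $s_j=0$. Otherwise take $z_j=1$ with probability $\min\{1,\rho_j(s_j+\tilde s_j)/s_j\}$, using a fresh coin. This distribution is feasible, all relations in \eqref{flows} are equalities, and $\EE[1-F]=\vartheta s_{h+1}$.

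If $\vartheta s_{h+1}=0$, then $\rho^*=1$, and the upper bound forces $a_1=0$. Otherwise all $s_j$ are positive, so $\delta_j=\rho_j(s_j+\tilde s_j)$ at each malicious link. Then \eqref{chain} is an equality when $a_j$ is computed without the positive part. By backward induction, its right side equals $\vartheta s_{h+1}>0$. Since $b_j\ge0$, this forces $a_j>0$, so the positive part has no effect. At $j=1$ we obtain $\EE[1-F]=a_1$.
\end{proof}

\begin{remark}
If all links are malicious, then $a_j+b_j=1$ as long as $a_j>0$. Thus $\rho^*$ is obtained by starting from $r=0$ and applying, from the last link to the first,
\[
r\mapsto\min\{1,\rho_j+r\}\ \text{ (corrupting)},\qquad r\mapsto\rho_j+(1-\rho_j)r\ \text{ (dropping)}.
\]
Under the hypothesis $\sum_j\rho_j\le1$ of \cite[Theorem~4.8]{cih}, the sum given there is exact if and only if the first $h-1$ links are corrupting. For one link in $\Gamma_{p_0,p_1}$ and one malicious link with ratio $w$, both corrupting, we get $p_1+(1-p_1)w$. The bound in \cite[Theorem~4.3]{cih} is $p_1+p_0w$, where $p_0\ge1-p_1$.
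\end{remark}

\begin{example}
The lower endpoints $\pl_j$ matter. Take a malicious corrupting link, a random dropping link, and a malicious dropping link, with $\rho_1=\rho_3=0.4$ and $\pu_2=0.6$. Then $a_1=[0.144-0.16(1-\pl_2)]^+$. If $\pl_2=0.6$, at least $8\%$ of the packets arrive intact in the long run. If $\pl_2\le0.1$, then $\rho^*=1$. The reason is that corrupted packets which survive the second link enlarge the allowance of the third.
\end{example}

\subsection{Networks with Multiple Paths}

Let $G$ consist of the paths $\mathcal P_1,\dots,\mathcal P_c$. Let $m_i$ be the value of $\mathcal P_i$ after its random links are deleted, with $m_i=0$ if no link remains. Put $r_i=1-\prod_{e\in\mathcal P_i\cap\ER}(1-\pu_e)$. Order the paths so that $m_1\le\dots\le m_c$, and set $m_0=0$, $m_{c+1}=1$.

\begin{theorem}\label{T-parallel}
(i) If $\pl_e=\pu_e$ for every random dropping link, then
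\[
\rho_G^*=\sum_{i=0}^c(m_{i+1}-m_i)\,r_1r_2\cdots r_i .
\]

(ii) For arbitrary rational link parameters, $\rho_G^*$ can be computed exactly in time polynomial in the total length of the paths and the encoding length of the parameters.
\end{theorem}

By Proposition~\ref{P-series}, these statements also determine the ratio of the closed loop.

\begin{proof}
We have $F=\prod_iF_i$, where $F_i$ is the failure probability of $\mathcal P_i$.

(i) Let $\chi^i$ indicate that $z_e=1$ for some malicious link of $\mathcal P_i$. Then
\[
F\le\prod_i\big(r_i+(1-r_i)\chi^i\big),
\]
with equality if $z_e=\pu_e$ for all random links. The random links multiply each load by a constant, which is positive if $r_i<1$. For such $i$, feasibility therefore implies $\EE_\mu[\chi^i]\le m_i$. Expand the product. Its coefficients are nonnegative, only indices with $r_i<1$ occur in its monomials, and $\EE_\mu\prod_{i\in S}\chi^i\le\min_{i\in S}m_i$ for each nonempty set $S$ of such indices. All these bounds are attained together by coupling optimal distributions of the reduced paths so that $\chi^i=1$ exactly when $\xi\le m_i$, for one uniform variable $\xi$. For $m_i<\xi\le m_{i+1}$ the product equals $r_1\cdots r_i$, which gives the formula.

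(ii) We use two results from \cite[Theorem~6.4.9 and Section~10.3]{gls}. First, a rational linear program with polynomially many variables, whose inequalities each have polynomial encoding length, is solvable in polynomial time if its separation problem is. Second, a submodular function that can be evaluated in polynomial time can be minimized in polynomial time over the ideals of a given finite partial order, and hence over a product of finite chains. By \eqref{dual} and the first result, it suffices to maximize $F(z)-y\tr D(z)$ over $Z$ for a given rational $y\ge0$.

Fix the coordinates on all paths but one, whose links are $1,\dots,h$. Up to a constant, the objective is then
\[
-\lambda\prod_{j\le h}(1-z_j)+\sum_{j\text{ malicious}}y_jU_j(z)(\rho_j-z_j),\qquad\lambda\ge0 .
\]
Take a maximizer. Let $j_1$ be its first malicious link with $z_{j_1}=1$, or $j_1=h+1$ if there is none. Setting all random corrupting links to $\pu_j$ does not lower the objective. If $j_1\le h$, the product vanishes. We may then also set the later malicious links to $0$ and the later random dropping links to $\pl_j$, since this maximizes every later summand.

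The objective now equals $v_1$, where $v_{j_1}$ is a fixed number and, for $j<j_1$,
\[
v_j=y_j\rho_j+v_{j+1},\qquad v_j=v_{j+1},\qquad v_j=(1-z_j)v_{j+1}
\]
for malicious, random corrupting, and random dropping links, respectively. These maps are nondecreasing in $v_{j+1}$. So it is optimal to work backward, choosing $z_j=\pu_j$ if $v_{j+1}<0$ and $z_j=\pl_j$ otherwise. Moreover, $v_{j+1}\ge0$ implies $v_j\ge0$. Hence there is $j_0\le j_1$ such that the random dropping links are at $\pu_j$ for $j_0\le j<j_1$ and at $\pl_j$ elsewhere.

Applying this to each path in turn, we find a global maximizer that uses on each path one of at most $(h+1)^2$ explicit patterns, indexed by $(j_0,j_1)$. Order the patterns of $\mathcal P_i$ by increasing $F_i$. On the product of these chains, $\prod_iF_i$ is supermodular, being a product of nonnegative nondecreasing functions of separate coordinates. The term $y\tr D$ is a sum of functions of separate coordinates. So the negative of the objective is submodular, and the second result applies.
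\end{proof}

\section{Stability of the Networked Control System}\label{S-stab}

We now use the functions $F$ and $D$ directly in the stability analysis. Call $\gamma\in\RR$ \emph{certified} if there are a vector $y\ge0$, continuous functions $\beta,\varphi\colon\Sph\to(0,\infty)$, and a continuous positive-definite function $V\colon\RR^n\to[0,\infty)$ with $V(sx)=sV(x)$ for $s\ge0$, such that
\begin{gather}
V\big((A+BK)x\big)\le\beta(x)V(x),\qquad V(Ax)\le\varphi(x)V(x),\label{cert1}\\
(1-F(z))\ln\beta(x)+F(z)\ln\varphi(x)\le\gamma+y\tr D(z)\label{cert2}
\end{gather}
for all $x\in\Sph$ and $z\in Z$. Let $\gamma^*\ge-\infty$ be the infimum of the certified numbers.

\begin{theorem}\label{T-stab}
Consider \eqref{plant} with any forwarding scheme.

(i) Under Assumption~\ref{A}, $\limsup_{k\to\infty}k^{-1}\ln\|\Phi(k)\|\le\gamma^*$ almost surely.

(ii) Suppose that $A$ and $A+BK$ are invertible and have no common invariant subspace other than $\{0\}$ and $\RR^n$. For each $\gamma<\gamma^*$, there are an initial state and admissible link processes, with $l_e\in\Lambda_{\rho_e}$ for $e\in\EM$, such that
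\[
\liminf_{k\to\infty}k^{-1}\ln\|x(k)\|\ge\gamma\quad\text{almost surely}.
\]
If $\pl_e=\pu_e$ for all $e\in\ER$, the random links can be taken to be mutually independent Bernoulli sequences.
\end{theorem}

Under the hypothesis of (ii), the system is therefore almost surely exponentially stable, at a rate common to all admissible processes, if and only if some $\gamma<0$ is certified. If $\gamma^*>0$, it can be made to diverge almost surely.

\begin{remark}
The condition of \cite[Theorem~2.3]{cih} asks for $P>0$ and constants $0<\beta_0<1\le\varphi_0$ with $A_0\tr PA_0\le\beta_0P$, $A_1\tr PA_1\le\varphi_0P$, and $(1-\rho)\ln\beta_0+\rho\ln\varphi_0<0$. Take $V(x)=(x\tr Px)^{1/2}$, $\beta=\sqrt{\beta_0}$, $\varphi=\sqrt{\varphi_0}$, and let $y$ be $\ln(\varphi/\beta)$ times a minimizer in \eqref{dual}. This certifies $\gamma=\frac12[(1-\rho^*)\ln\beta_0+\rho^*\ln\varphi_0]$. So (i) contains that condition with $\rho=\rho^*$.

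For a single input, a common invariant subspace of $A$ and $A+BK$ either contains $B$ or lies in $\ker K$. The subspace hypothesis thus holds whenever $(A,B)$ is controllable and $(A,K)$ is observable.
\end{remark}

The proof of (ii) uses two lemmas. Let $A_0,A_1$ be invertible, and put $\hat A_ix=A_ix/\|A_ix\|$ and $C=\max_{i,\pm}\ln\|A_i^{\pm1}\|$. Let $Y\subseteq\Sph$ be compact and invariant under both $\hat A_i$. For a continuous function $\psi$ on $Y$, define
\[
g_\psi(x,z)\triangleq(1-F(z))\big(\ln\|A_0x\|+\psi(\hat A_0x)\big)+F(z)\big(\ln\|A_1x\|+\psi(\hat A_1x)\big)-\psi(x).
\]
Call a probability measure $\mu$ on $Y\times Z$ \emph{balanced} if $\int D\,d\mu\le0$ and $\int g_\psi\,d\mu=\int g_0\,d\mu$ for all $\psi$.

Such a measure defines the following \emph{$\mu$-policy}. Draw an auxiliary state $\hat x(0)$ from the first marginal of $\mu$. At time $t$, draw $z(t)$ from the conditional law of $z$ given $x=\hat x(t)$, let the links fail independently with probabilities $z_e(t)$, and set $\hat x(t+1)=\hat A_{l(t)}\hat x(t)$. The second balance condition says that the first marginal is stationary. Hence $(\hat x(t),z(t))$ has law $\mu$ for every $t$, and
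\begin{equation}\label{policy}
\EE\ln\|\Phi(T)\hat x(0)\|=T\int g_0\,d\mu,\qquad\EE[D(z(t))]\le0 .
\end{equation}

\begin{lemma}\label{L-dual}
Let $A_0,A_1$ be invertible, and let $Y$ as above span $\RR^n$. Then $\gamma^*$ is the maximum of $\int g_0\,d\mu$ over the balanced measures on $Y\times Z$.
\end{lemma}

\begin{proof}
Let $\gamma_Y=\inf_{\psi,\,y\ge0}\max_{Y\times Z}(g_\psi-y\tr D)$. Taking $x$ to minimize $\psi$ and averaging over the mixture that represents $z^\circ$ shows that $\gamma_Y\ge-C$. The integral $\int(g_\psi-y\tr D)\,d\mu$ is affine and continuous in $(\psi,y)$ and in $\mu$, and the probability measures form a weak-$*$ compact convex set. By Sion's minimax theorem \cite{sion},
\[
\gamma_Y=\max_\mu\inf_{\psi,\,y\ge0}\int(g_\psi-y\tr D)\,d\mu .
\]
The inner infimum is $\int g_0\,d\mu$ if $\mu$ is balanced and $-\infty$ otherwise. It remains to show that $\gamma_Y=\gamma^*$. Writing $V(x)=\|x\|e^{\psi(x/\|x\|)}$ and taking equality in \eqref{cert1} gives $\gamma_\Sph=\gamma^*$. Restricting $\psi$ to $Y$ gives $\gamma_Y\le\gamma_\Sph$.

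For the reverse inequality, let $g_\psi-y\tr D\le\gamma'$ on $Y\times Z$. Run the policy of an optimal balanced measure on $\Sph\times Z$. For $b\in Y$, the direction of $\Phi(t)b$ stays in $Y$. Telescoping therefore gives
\[
\ln\|\Phi(T)b\|\le T\gamma'+\sum_{t<T}y\tr D(z(t))+M_b(T)+2\max|\psi|,
\]
where $M_b$ is a martingale with bounded increments and $M_b(0)=0$. Thus $\EE|M_b(T)|=O(\sqrt T)$. Take the maximum over a basis contained in $Y$, and then expectations. By \eqref{policy},
\[
T\gamma^*\le\EE\ln\|\Phi(T)\|\le T\gamma'+O(\sqrt T).
\]
Hence $\gamma^*\le\gamma'$.
\end{proof}

A $\mu$-policy respects the attack ratios only in expectation, since $\mu$ need not be ergodic. We will therefore restart it repeatedly. Before each restart, the true state must be moved into a direction that shares the growth of the auxiliary state. The next lemma, proved in Appendix~\ref{App-steer}, shows that waiting for a suitable time is enough.

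\begin{lemma}\label{L-steer}
Let $A_0,A_1$ satisfy the hypothesis of Theorem~\ref{T-stab}(ii), and let the $l(t)$ be independent with $\PP[l(t)=1]=q\in(0,1)$. There are subspaces $W_1,\dots,W_r$ of a common dimension $d\ge1$ that span $\RR^n$, are permuted by $A_0$ and by $A_1$, and have the following property. For each $\epsilon>0$ there are $L$ and $\delta\in(0,1]$ such that, for all $i,j$, some randomized stopping time $\tau\le L$ satisfies
\[
\PP\big[\Phi(\tau)x\in W_i\ \text{ and }\ \dist(\Phi(\tau)x,H)\ge\delta\|\Phi(\tau)x\|\big]\ge1-\epsilon
\]
for all nonzero $x\in W_j$ and all subspaces $H$ of dimension $d-1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T-stab}]
(i) Let $\gamma$ be certified and $b\in\Sph$. Let $b(t)$ be the direction of $\Phi(t)b$, with $b(t)=b$ if that vector vanishes. Put $g_t(o)=\ln\beta(b(t))$ if $f(o)=0$, and $g_t(o)=\ln\varphi(b(t))$ otherwise. By \eqref{cert1},
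\[
V(\Phi(k)b)\le V(b)\exp\sum_{t<k}g_t(o(t)).
\]
By \eqref{cert2}, Lemma~\ref{L-key}, and the Borel--Cantelli lemma, $\limsup_kk^{-1}\ln\|\Phi(k)b\|\le\gamma$ almost surely. Apply this to a basis, and let $\gamma$ decrease to $\gamma^*$ along a sequence.

(ii) Let $q=F(z^\circ)$. If $q\in\{0,1\}$, then $F=q$ on $Q$. Taking $y=0$ and suitable norms $V$ shows that $\gamma^*$ is at most the logarithm of the spectral radius of $A_q$. With no attacks and independent Bernoulli random links, $\Phi(k)=A_q^k$ almost surely, and some initial state has this growth rate.

Now let $q\in(0,1)$. Take the subspaces of Lemma~\ref{L-steer}, put $Y=\Sph\cap\bigcup_iW_i$, and let $\mu$ be optimal in Lemma~\ref{L-dual}. Choose $\epsilon>0$ with $2C\epsilon<\gamma^*-\gamma$, and the corresponding $L,\delta$. Start at $x(0)\in Y$ and proceed in blocks, using fresh randomness in each:
\begin{enumerate}
\item Draw $\hat x$ from the first marginal of $\mu$, and let $i$ be the least index with $\hat x\in W_i$.
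\item Let the links fail independently with probabilities $z^\circ$, first for one step and then for $\tau$ further steps. Here $\tau$ is given by Lemma~\ref{L-steer} with target $W_i$.
\item Run the $\mu$-policy for $T$ steps from the auxiliary state $\hat x$.
\end{enumerate}

Condition on the history before a block. Let $x'$ be the state after stage 2, and let $M$ be the matrix product of stage 3. Given $\hat x$, they are independent. Let $v$ be a unit vector of $W_i$ that maximizes $\|Mv\|$, and put $H=W_i\cap v^\perp$. If $x'\in W_i$, the singular value decomposition of $M|_{W_i}$ gives
\[
\|Mx'\|\ge\|Mv\|\,|v\tr x'|\ge\|M\hat x\|\dist(x',H).
\]
Thus $\ln(\|Mx'\|/\|x'\|)\ge\ln\|M\hat x\|+\ln\delta$ with probability at least $1-\epsilon$. In every case the left side is at least $-CT\ge\ln\|M\hat x\|-2CT$. Let $\Delta$ be the increase of $\ln\|x(t)\|$ over the block and $\ell$ the length of the block. By \eqref{policy},
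\[
\EE[\Delta-\gamma\ell\mid\text{history}]\ge T(\gamma^*-\gamma-2C\epsilon)+\ln\delta-(C+|\gamma|)(L+1).
\]
Fix $T$ so that the right side is nonnegative. Blocks have length at most $\bar L=T+L+1$, and $\ln\|x(t)\|$ changes by at most $C$ per step. The strong law for bounded martingale differences now gives the claimed growth.

It remains to check admissibility. Assumption~\ref{A}(b) holds when $\mathcal F_t$ records the earlier leaves and all random choices up to that of $z(t)$. Idle malicious links get the zero sequence. For any other $e\in\EM$, let $X_k$ be the sum of $f_e(o(t))-\rho_eu_e(o(t))$ over the first $k$ blocks. Its increments are bounded by $\bar L$. By stage 2 and \eqref{policy}, their conditional means are at most $D_e(z^\circ)<0$. The Azuma--Hoeffding inequality gives $\sum_k\PP[X_k>-\bar L]<\infty$ and $X_k\to-\infty$ almost surely. In particular, $e$ is used infinitely often, so all its symbols are defined. An index $j$ with $\sum_{i<j}l_e(i)>\rho_ej$ can be reached during block $k+1$ only if $X_k>-\bar L$, and a block reaches at most $\bar L$ indices. The expected number of such indices is therefore finite, which means $l_e\in\Lambda_{\rho_e}$.

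Finally, if $\pl_e=\pu_e$ for all random links, their coordinates $z_e(t)$ are constant. Their outcomes can then be read from independent Bernoulli sequences drawn in advance.
\end{proof}

\section{Illustrative Numerical Examples}\label{S-ex}

The first two examples use the plant of \cite[Section~5]{cih}, for which the quadratic condition is reported there to hold for ratios below $0.411$. The third shows the additional effect of Theorem~\ref{T-stab}.

\subsection{Attacks on the Two Networks of \cite{cih}}

In that paper, $G$ has paths of lengths $2,3,3$, and $\tilde G$ has four paths of length $4$. Let every link be malicious with ratio $w\le1/4$. The bound $6w$ of \cite{cih} tolerates $w$ up to $0.0685$. The exact ratio is $1-(1-2w)(1-4w)$ for corrupting links and $1-(1-w)^6$ for dropping links. These tolerate $w=0.076$ and $w=0.084$, respectively.

In \cite[Section~5.3]{cih}, a state-dependent attacker with ratio $w$ controls the plant node. The return network uses two paths, each with two random corrupting links in $\Gamma_{0.8,0.22}$. The condition obtained there is $w+0.396^2<0.411$, which allows $w$ up to about $0.254$. We get $\rho_{\tilde G}^*=(1-0.78^2)^2$ and $\rho^*=1-(1-w)(1-\rho_{\tilde G}^*)$, which allows $w=0.304$.

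\subsection{Noise and Jamming on Every Path}

Let $G$ have $c$ paths, each with a Bernoulli corrupting link of parameter $p$ and a malicious corrupting link of ratio $w$. Let $\tilde G$ be ideal. Applying \cite[Theorem~4.3]{cih} to each path and then \cite[Proposition~3.2]{cih} gives $p+(1-p)w$ for every $c$. Theorem~\ref{T-parallel} gives
\[
\rho^*=w+(1-w)p^c .
\]
For fixed $p\in(0,1)$, the quotient of the two values is unbounded as $w\to0$ and $c\to\infty$. For $p=0.4$, $w=0.05$, and $c=5$, the earlier bound is $0.43$, which exceeds $0.411$. The exact ratio is below $0.06$.

\subsection{A Plant for Which Ratios Are Not Enough}

Let
\[
A=\begin{bmatrix}0&1\\2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}-3/2&0\end{bmatrix},
\]
and use the previous network with $c=1$, $p=1/4$, and $0<w\le1/2$. The matrices $A_0,A_1$ are invertible and have no common eigenvector. Apply Lemma~\ref{L-dual} with $Y$ the four unit vectors on the coordinate axes. Both matrices exchange the axes, so a balanced measure gives each axis mass $1/2$. With $z\in\{0,1\}$ the malicious coordinate, $g_0=\frac12(3z-1)\ln2$ on the first axis and $g_0=0$ on the second. It is optimal to put the whole attack mass $w$ on the first axis. Hence
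\[
\gamma^*=\tfrac14(6w-1)\ln2 .
\]
The loop is almost surely exponentially stable for $w<1/6$, and it can be made to diverge for $w>1/6$.

On the other hand, admissible processes have long-run failure ratios ranging from $1/4$ to $\rho^*=1/4+3w/4$. A periodic sequence with ratio slightly above $1/4$ and all failures at even times makes the solution from $(1,0)\tr$ diverge. So no test that uses only lower and upper bounds on the ratio of $l$ can certify stability for any $w>0$. This includes \cite[Theorem~2.3]{cih}, and \cite[Theorem~2.4]{cih19} applied to the modes $A_0,A_1$ with any lifting length.

\section{Conclusion}\label{S-con}

Under Assumption~\ref{A}, the worst-case failure ratio of a multi-hop loop is the value of a linear program, and deterministic attacks with independent random links approach it. In the path model it can be computed in polynomial time. The dual variables also give a Lyapunov condition, which is exact when the two system matrices are invertible and have no common nontrivial invariant subspace.

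We have not proved necessity for other plants, and we give no general algorithm for $\gamma^*$. Also, when $\pl_e<\pu_e$, the process in Theorem~\ref{T-stab}(ii) selects failure probabilities within the intervals according to the past. The worst growth rate over independent hidden Markov links alone may therefore be smaller than $\gamma^*$. The results on $\rho^*$ are not subject to these restrictions.

\appendix

\section{Proof of Lemma~\ref{L-key}}\label{App-key}

Define
\[
\xi_t(o)=g_t(o)-\gamma-\sum_{e\in\EM}y_e\big(f_e(o)-\rho_eu_e(o)\big),
\]
and let $C_0>0$ bound $|\xi_t|$. By hypothesis, $\sum_oP_z(o)\xi_t(o)\le0$ for $z\in Z$, and hence for $z\in Q$.

Call $e$ fresh at time $t$ if $N_e(t)=0$. Put $\tilde\xi_t(o)=-C_0$ if $o$ uses a fresh link, and $\tilde\xi_t(o)=\xi_t(o)$ otherwise. Then $\tilde\xi_t\le\xi_t$, and $\sum_oP_z(o)\tilde\xi_t(o)$ does not depend on the fresh coordinates of $z$. Moving those coordinates of $z(t)$ into their intervals shows that $\EE[\tilde\xi_t(o(t))\mid\mathcal F_t]\le0$. A fresh link is used at no more than $|E|$ time steps. The Azuma--Hoeffding inequality therefore gives, for $\eta>0$,
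\begin{equation}\label{azuma}
\PP\Big[\sum_{t<k}\xi_t(o(t))>\eta k+2C_0|E|\Big]\le\exp\big(-\eta^2k/(2C_0^2)\big).
\end{equation}

Next let $e\in\EM$, take $\eta$ so small that $r=\rho_e+\eta\le1$, and put $S_e(j)=\sum_{i<j}l_e(i)$. Let $\kappa_e$ be the number of $j\ge1$ with $S_e(j)>rj$. Assumption~\ref{A}(a) says that $\EE[\kappa_e]<\infty$. The sequence $S_e(j)-rj$ starts at $0$ and increases by at most $1$ per step, so it never exceeds $\kappa_e$. Since $N_e(k)\le k$,
\[
\sum_{t<k}\big(f_e(o(t))-\rho_eu_e(o(t))\big)=S_e(N_e(k))-\rho_eN_e(k)\le\eta k+\kappa_e .
\]
Moreover, $\sum_k\PP[\kappa_e>\eta k]\le\EE[\kappa_e]/\eta<\infty$. Together with \eqref{azuma}, this shows that
\[
\sum_{t<k}g_t(o(t))\le\gamma k+\eta k\Big(1+2\sum_ey_e\Big)+2C_0|E|
\]
outside events whose probabilities are summable in $k$. For small $\eta$ and all large $k$, the right side is at most $(\gamma+\epsilon)k$. \qed

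\section{Proof of Lemma~\ref{L-steer}}\label{App-steer}

Among the nonzero subspaces with a finite orbit under the group generated by $A_0,A_1$, choose one of least dimension $d$. This is possible because $\RR^n$ has a finite orbit. Let $W_1,\dots,W_r$ be the orbit of the chosen subspace. Their sum is invariant, so it is $\RR^n$. The inverse of a permutation of a finite set is one of its powers. Hence any $W_j$ is mapped to any $W_i$ by a product of at most $r$ factors $A_0,A_1$.

Let $\Psi_m$ be a product of $m$ independent matrices, each equal to $I$, $A_0$, $A_1$ with probabilities $1/2$, $(1-q)/2$, $q/2$. Let $\pi>0$ be the least of these probabilities. Define
\[
\alpha_{m,k}\triangleq\max\big\{\PP[\Psi_mx\in H]\colon x\ne0,\ \dim H=k\big\}.
\]
The maximum exists because only finitely many values occur. It is nondecreasing in $k$, and $\alpha_{m,0}=0$. Conditioning on the last factor shows that it is nonincreasing in $m$.

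We claim that $\alpha_{m,d-1}\to0$. Otherwise, let $k$ be least with $\alpha\triangleq\lim_m\alpha_{m,k}>0$, so that $1\le k<d$. Fix an integer $J>2/\alpha$. For a given $m$, let $x,H$ attain $\alpha_{m+J,k}\ge\alpha$. This number is an average of the probabilities
\[
p(M)=\PP[\Psi_mx\in M^{-1}H]\le\alpha_{m,k}
\]
over the possible values $M$ of $\Psi_J$, each with weight at least $\pi^J$. For large $m$, every such $M$ therefore satisfies
\[
p(M)\ge\alpha-\pi^{-J}(\alpha_{m,k}-\alpha)\ge\alpha/2 .
\]
Let $\mathcal O_j$ be the set of subspaces $M^{-1}H$, where $M$ is a product of at most $j$ factors $A_0,A_1$. Then $\mathcal O_{j+1}=\mathcal O_j\cup A_0^{-1}\mathcal O_j\cup A_1^{-1}\mathcal O_j$. If $\mathcal O_{j+1}=\mathcal O_j$, both matrices permute this finite set, contrary to the minimality of $d$. So $\mathcal O_J$ contains $J$ distinct subspaces. Any two of them meet in dimension less than $k$. Bonferroni's inequality gives
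\[
1\ge J\alpha/2-J^2\alpha_{m,k-1},
\]
which is false for large $m$. This proves the claim.

Choose $R\ge1$ with $(1-\pi^r)^R\le\epsilon/2$, and then $m\ge r$ with $\alpha_{m,d-1}\le\epsilon/(2R)$. There is $\delta\in(0,1]$ such that
\begin{equation}\label{angle}
\PP\big[\dist(\Psi_mx,H)<\delta\|\Psi_mx\|\big]\le\frac{\epsilon}{2R}\qquad(x\in\Sph,\ \dim H=d-1).
\end{equation}
Indeed, otherwise take counterexamples with $\delta\to0$. Along a subsequence, $x$ and $H$ converge and the set of offending values of $\Psi_m$ is constant. The limits then satisfy $\PP[\Psi_mx\in H]>\epsilon/(2R)$, a contradiction.

Finally, divide time into rounds whose lengths are binomial with parameters $m$ and $1/2$, independent of each other and of $l$. Each round multiplies the state by an independent copy of $\Psi_m$. Let $\tau$ be the end of the first round after which $W_j$ has been carried to $W_i$, or the end of round $R$ if this has not happened by then. Since $m\ge r$, each round achieves this with conditional probability at least $\pi^r$. So $\Phi(\tau)x\notin W_i$ has probability at most $\epsilon/2$. By \eqref{angle}, the probability that the distance inequality fails at the end of any of the first $R$ rounds is also at most $\epsilon/2$. \qed

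\begin{thebibliography}{99}

\bibitem{gupta} V. Gupta, A. F. Dana, J. P. Hespanha, R. M. Murray, and B. Hassibi, ``Data transmission over networks for estimation and control,'' \emph{IEEE Trans. Automat. Control}, vol. 54, 2009.

\bibitem{depersis} C. De Persis and P. Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Automat. Control}, vol. 60, 2015.

\bibitem{cih17} A. Cetinkaya, H. Ishii, and T. Hayakawa, ``Networked control under random and malicious packet losses,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017. arXiv:1606.05245.

\bibitem{cih} A. Cetinkaya, H. Ishii, and T. Hayakawa, ``A probabilistic characterization of random and malicious communication failures in multi-hop networked control,'' \emph{SIAM J. Control Optim.}, vol. 56, 2018. Numbering follows arXiv:1711.06855.

\bibitem{cih19} A. Cetinkaya, H. Ishii, and T. Hayakawa, ``Analysis of stochastic switched systems with application to networked control under jamming attacks,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019. arXiv:1704.07647.

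\bibitem{hailperin} T. Hailperin, ``Best possible inequalities for the probability of a logical function of events,'' \emph{Amer. Math. Monthly}, vol. 72, 1965.

\bibitem{zemel} E. Zemel, ``Polynomial algorithms for estimating network reliability,'' \emph{Networks}, vol. 12, 1982.

\bibitem{weiss} G. Weiss, ``Stochastic bounds on distributions of optimal value functions with applications to PERT, network flows and reliability,'' \emph{Oper. Res.}, vol. 34, 1986.

\bibitem{padmanabhan} D. Padmanabhan, S. D. Ahipasaoglu, A. Ramachandra, and K. Natarajan, ``Extremal probability bounds in combinatorial optimization,'' arXiv:2109.01591, 2021.

\bibitem{altman} E. Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.

\bibitem{dai} J. G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol. 5, 1995.

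\bibitem{dellarossa} M. Della Rossa and R. M. Jungers, ``Almost sure stability of stochastic switched systems: Graph lifts-based approach,'' arXiv:2208.12022, 2022.

\bibitem{furstenberg} H. Furstenberg, ``Noncommuting random products,'' \emph{Trans. Amer. Math. Soc.}, vol. 108, 1963.

\bibitem{provan} J. S. Provan, ``The complexity of reliability computations in planar and acyclic graphs,'' \emph{SIAM J. Comput.}, vol. 15, 1986.

\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.

\end{thebibliography}

\end{document}
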